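# Time-sensitive Federated Learning with Reusable Load Forwarding over Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load forwarding lets a slow edge server pass raw samples to a trusted fast server. Each forwarded sample costs time and privacy, so one would like to forward a small set once and use it throughout training. For general convex losses, this was known to be possible when the slow server computes exact gradients of a stored dataset. We study the streaming case, in which the slow server performs $\Gamma$ steps on fresh mini-batches of size $n$ and forwards $m$ samples. If each mini-batch is evaluated at two points, we attain the error
$$\frac{LR^2}{m\Gamma^2}+\frac{LR^2}{n\Gamma}+\frac{\sigma R}{\sqrt{n\Gamma}}$$
up to a subpolynomial factor, for arbitrary convex $L$-smooth losses. All three terms are necessary when $m\le n\Gamma$. We then prove that the usual assumption of unbiased gradients with bounded variance cannot yield this result. Under that assumption, every scheme has error $\Omega(LR^2/(\Gamma(\Gamma+m)))$. This holds in polynomial dimension, with inverse-polynomial variance, and with unlimited computation at the fast server.

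## 1 Introduction

In federated edge intelligence (FEI), edge servers train a shared model on data that arrive in real time, and the slowest servers determine the training time. Xiao et al. [1] consider two remedies. *Server dropping* removes a slow server, but biases the model if its data are unique. *Load forwarding* keeps those data by sending part of them to a trusted, faster server.

In [1], each forwarded batch serves a single round. However, a fast server that holds a sample knows the whole loss function of that sample and could consult it in every later round. This raises the question of how much slow-server work $m$ forwarded samples can replace.

The obstacle is adaptivity. Once the model depends on the forwarded samples, they need no longer represent the population near that model. Jin et al. [2] overcome this for finite sums by solving each subproblem so accurately that a small perturbation erases the dependence. Their method needs a pass over the whole dataset at every step. With streaming data, mini-batch noise rules out such accuracy.

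We show that the output of a solver can *depend* on the forwarded samples far less than it *errs*, and that this is enough. The contributions are as follows.

1. **Near-optimal Load Forwarding:** We give a recursive solver whose dependence on the forwarded samples decays geometrically with its depth, while its error stays at the noise level. It determines the joint trade-off among slow steps, forwarded samples and streamed samples up to a subpolynomial factor (Theorem 1 and Proposition 1).
2. **An Impossibility Result in Polynomial Dimension:** If the slow server's gradients are only known to be unbiased with small variance, the entire gain from reuse is lost (Theorem 2).
3. **Consequences for Training Time:** For target error $\epsilon$ and $\kappa=LR^2/\epsilon$, the overhead of steps and forwarding scales as $\kappa^{1/3}$ in the first case, up to the same type of factor. It is at least of order $\kappa^{1/2}$ in the second.

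Section 2 discusses earlier work and Section 3 defines the model. Sections 4 and 5 treat the two kinds of feedback, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Statistical Preconditioning:** DANE [3], DiSCO [4] and SPAG [5] use a subsample as a preconditioner. Their strongest guarantees concern quadratic losses and linear models. For general losses, uniform concentration of Hessians costs a factor $\sqrt d$, and Hendrikx et al. [5] note that the benefit may therefore vanish in high dimension. Woodworth et al. [6] combine a proxy loss with stochastic gradients, assuming Hessian similarity. We assume no similarity.

**Sample Reuse:** Accelerated variance reduction [7] trades exact gradients against fresh samples. Lee et al. [8] use extra samples to save communication, and prove a lower bound for a restricted class of algorithms. The closest work is [2], which reuses samples across proximal subproblems. Novoselov et al. [9] study reuse of a worker's own batch under interpolation. Table 1 compares the results.

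**Techniques:** Our outer loop follows the plan of [2]. Erasing dependence by randomly shifted rounding goes back to Saks and Zhou [10] and is standard in replicable learning [11]. The gradient corrections are those of SVRG [12] and SARAH [13]. The new part is the recursion that makes rounding effective without high accuracy. Our lower bound borrows exponentially large constraint families from Feldman [14], fingerprinting from [15], [16], and rare corrections of an oracle from [17].

*Table 1. Slow-server steps with $m\le\kappa$ forwarded samples, omitting subpolynomial factors. For results stated under $\mu$-strong convexity, $\kappa=L/\mu$.*

| Result | Steps | Slow-server feedback |
|---|---|---|
| Accelerated mini-batch SGD [18] | $\sqrt\kappa$ | streaming mini-batches |
| Fresh samples [7] | $\min\{\sqrt\kappa,\kappa/m\}$ | exact gradients |
| Preconditioning with regular Hessians [4] | $\sqrt\kappa\,(d/m)^{1/4}$ | exact derivatives |
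| Sample reuse [2] | $\sqrt{\kappa/m}$ | exact gradients |
| **Theorem 1** | $\sqrt{\kappa/m}$ | paired streaming mini-batches |
| **Theorem 2** | at least $\min\{\sqrt\kappa,\kappa/m\}$ | variance-bounded gradients |

## 3 System Model

### 3.1 FEI Model

We identify a sample with its loss $f:\mathbb R^d\to\mathbb R$, drawn from a distribution $\mathcal D$. Let $F=\mathbb Ef$ and $F^*=\min F$.

**Assumption 1.** Every loss is convex and $L$-smooth. The function $F$ has a minimizer $w^*$ with $\|w^*\|\le R$ and $\mathbb E\|\nabla f(w^*)\|^2\le\sigma^2$.

As in [1], we consider a trusted pair of servers.

1. The *fast server* receives $m$ independent losses in full. It also acts as the coordinator, and its computation is not charged.
2. The *slow server* performs $\Gamma$ sequential steps. The query points of each step may depend on everything observed earlier. A local update therefore counts as one step.

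We distinguish two kinds of feedback from a step.

- *Paired feedback.* The slow server draws a fresh mini-batch $B$ of $n$ samples, with average loss $f_B$. It returns $\nabla f_B$ at two query points and discards $B$.
- *Variance-bounded feedback.* The slow server returns $G(w,\omega)$, where $G$ is a fixed map and $\omega$ is fresh randomness. We require $\mathbb EG(w,\omega)=\nabla F(w)$ and $\mathbb E\|G(w,\omega)-\nabla F(w)\|^2\le\varsigma^2$.

### 3.2 Problem Formulation

Let $c_s$ be the fixed overhead of a step, $c_b$ the time per streamed sample, and $c_f$ the time per forwarded sample. Over all randomized schemes with output $\hat w$, we consider
$$\textbf{(P)}\qquad \min\; c_s\Gamma+c_b\,n\Gamma+c_fm\qquad\text{s.t.}\quad \Pr[F(\hat w)-F^*\le\epsilon]\ge 3/4 .$$

In the lower bounds, queries and outputs have norm at most $\Lambda R$. Any $\Lambda\ge1$ is allowed, and it enters only the required dimension. With high probability, our algorithm satisfies this restriction for a $\Lambda$ polynomial in $m\Gamma$. The letters $c$ and $C$ in bounds denote absolute positive constants.

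## 4 Load Forwarding with Paired Feedback

### 4.1 Removing the Dependence on Forwarded Samples

Fix $\lambda>0$ and a depth $p\ge1$, and set $\theta=2^{-p}/20$. For $q\in\mathbb R^d$, let $w(q)$ minimize
$$\Phi_q(w)=F(w)+\tfrac\lambda2\|w\|^2-\langle q,w\rangle .$$
The solver receives an anchor $w$, a starting point $u$ and a vector $r$. These define $q=\nabla F(w)+\lambda w-r$. The solver does not know $q$, but it knows that $\nabla\Phi_q(w)=r$.

**Algorithm 1: $\mathrm{Solve}_j(w,u,r)$.**

If $j=0$, run SGD from $u$ for $k=\lceil 32(L+\lambda)/(\lambda\theta^4)\rceil$ steps of size $h=\theta^2/(8(L+\lambda))$. At the iterate $x$, take the next forwarded loss $f$ and use the gradient estimate
$$r+\nabla f(x)-\nabla f(w)+\lambda(x-w).$$
Return the average of the $k$ iterates at which estimates were computed.

If $j\ge1$:

1. Set $w_1=\mathrm{Solve}_{j-1}(w,u,r)$.
2. With one paired step, set $r_1=r+\nabla f_B(w_1)-\nabla f_B(w)+\lambda(w_1-w)$.
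3. Return $\mathrm{Solve}_{j-1}(w_1,w_1,r_1)$.

A call of depth $p$ uses $2^p-1$ slow steps and $2^pk$ distinct forwarded samples.

For the analysis, let $\mathrm{Ideal}_j$ be the same recursion with the same mini-batches, except that every call of depth zero returns its exact minimizer $w(q)$. Thus $\mathrm{Ideal}_j$ uses no forwarded sample. We measure distances by
$$\mathsf d\big((w,u),(w',u')\big)^2=\tfrac1L\mathbb E\|\nabla f(w)-\nabla f(w')\|^2+\lambda\|u-u'\|^2,$$
and abbreviate $(w,w)$ by $w$. For a random vector or scalar $X$, write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *Suppose Assumption 1 holds and $L/(\lambda n)\le\theta^2$. Fix an input and let $\rho=\mathsf d((w,u),w(q))$. For $0\le j\le p$:*

*(a) Both $|\mathsf d(\mathrm{Solve}_j,w(q))|_2$ and $|\mathsf d(\mathrm{Ideal}_j,w(q))|_2$ are at most $2\theta\rho$.*

*(b) $\mathrm{Ideal}_j=w(q+\zeta)$, where $\mathbb E\zeta=0$ and $|\zeta|_2\le2\sqrt{L/n}\,\rho$.*

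*(c) $|\mathsf d(\mathrm{Solve}_j,\mathrm{Ideal}_j)|_2\le(10\theta)^{j+1}\rho$.*

*Proof:* See Appendix A.

The error bound in (a) does not improve with depth. The bound in (c) does, and reaches $2^{-(p+1)^2}\rho$ within $2^p$ slow steps. Almost all of the remaining error is thus a function of the discarded mini-batches.

### 4.2 Training Algorithm and Convergence

For a large absolute constant $C_1$, set
$$p=\big\lceil C_1\sqrt{\log(2dm\Gamma)}\big\rceil,\qquad \Xi=100\cdot2^p\theta^{-4},\qquad T=\lfloor\Gamma/2^p\rfloor,$$
$$\lambda=\frac{\Xi L}{m}+\frac{\Xi LT}{n}+\frac{\sigma T^{3/2}}{R\sqrt n},\qquad \gamma^2=\frac{R^2}{mT^3}.$$
Note that $\Xi=\exp(O(\sqrt{\log(2dm\Gamma)}))=(dm\Gamma)^{o(1)}$.

**Algorithm 2.** Start with $w_0=v_0=0$ and $A_0=1/(L+\lambda)$. For $t=0,\dots,T-1$:

1. Set $a_t=\min\{A_t,\sqrt{A_t/\lambda}\}$, $A_{t+1}=A_t+a_t$ and $y_t=(A_tw_t+a_tv_t)/A_{t+1}$.
2. With one slow step, set $r_t=\nabla f_B(w_t)+\lambda(w_t-y_t)$.
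3. Compute $\mathrm{Solve}_p(w_t,y_t,r_t)$, using **the same forwarded samples for every $t$**.
4. Obtain $w_{t+1}$ by rounding the result to the nearest point of a cubic grid with mesh $\gamma/\sqrt d$ and a fresh uniform shift.
5. Set $v_{t+1}=v_t-a_t\lambda(y_t-w_{t+1})$.

**Theorem 1.** *Suppose Assumption 1 holds and $m,\Gamma\ge\Xi$. Algorithm 2 uses at most $\Gamma$ paired steps and $m$ forwarded samples. With probability at least $19/20$, its output $w_T$ equals a random point $\bar w$ that is independent of the forwarded samples and satisfies*
$$\mathbb EF(\bar w)-F^*\le\Xi^2\,\mathcal R,\qquad \mathcal R=\frac{LR^2}{m\Gamma^2}+\frac{LR^2}{n\Gamma}+\frac{\sigma R}{\sqrt{n\Gamma}}. \tag{1}$$
*In particular, $F(w_T)-F^*\le5\,\Xi^2\mathcal R$ with probability at least $3/4$.*

*Proof:* See Appendix B.

The fast server evaluates only $O(mT)$ gradients. The theorem also covers $K$ slow servers with weights $p_k$ and arbitrarily different distributions $\mathcal D_k$. In that case, draw the forwarded samples from $\mathcal D=\sum_kp_k\mathcal D_k$ and replace $f_B$ by $\sum_kp_kf_{B_k}$. This preserves unbiasedness and the mini-batch variance bounds used in the proof.

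Standard constructions show that (1) is optimal apart from the factor $\Xi^2$.

**Proposition 1.** *Suppose $1\le m\le n\Gamma$ and $d\ge(2\Lambda\Gamma)^C$. For every scheme with paired feedback, some instance satisfying Assumption 1 forces error at least $c\min\{LR^2,\mathcal R\}$ with probability at least $1/3$.*

*Proof:* See Appendix C.

### 4.3 Parameter Optimization

Let $\kappa=LR^2/\epsilon$ and $1\le m\le\kappa$. By Theorem 1, error $\epsilon$ is attained with
$$\Gamma\approx\sqrt{\kappa/m},\qquad n\Gamma\approx\kappa+\sigma^2R^2/\epsilon^2,$$
up to a factor $(d\kappa)^{o(1)}$ in each of the three resources. The second quantity is the number of samples that even a centralized learner needs.

When $c_f\le c_s\le\kappa c_f$, choose $m=(c_s/c_f)^{2/3}\kappa^{1/3}$. The objective of (P) is then, up to the same factor, at most
$$(c_s^2c_f\kappa)^{1/3}+c_b\,(\kappa+\sigma^2R^2/\epsilon^2). \tag{2}$$

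## 5 Load Forwarding with Variance-bounded Feedback

### 5.1 Modeling the Unseen Directions

Theorem 1 uses the fact that the noise in a paired difference shrinks as the two points approach each other. We now show that a small variance cannot replace this property.

Let $N=\Gamma+1$, $M=8N(N+m)$ and $a_i=(2i-1)^2$ for $1\le i\le N$. There are $M$ equally likely sample types. A coordinate is a set $A\subseteq[M]$ whose size is one of the $a_i$, and type $z$ sees that coordinate when $z\in A$.

Let $\nu$ spread mass $R^2/(2a_i)$ uniformly over the sets of size $a_i$. In $\mathcal H=L^2(\nu)$, define
$$\xi_z(A)=\mathbf 1[z\in A],\qquad \chi_S=\prod_{z\in S}(1-\xi_z),\qquad H=\frac1M\sum_z\xi_z .$$
Thus $H(A)=|A|/M$, and $\chi_S$ marks the coordinates unseen by the types in $S$.

**Lemma 2.** *If $|S|\le m$ and $P$ is a polynomial of degree at most $\Gamma$ with $P(0)=1$, then*
$$\int\chi_S\,H\,P(H)^2\,d\nu\ge\frac{R^2}{6M}.$$

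*Proof:* See Appendix D.

### 5.2 Lower Bound in Polynomial Dimension

Lemma 2 concerns polynomial iterations in an exponentially large space. We compress this space by a Gaussian map and attach a fingerprint to each sample and each answer. From a query alone, the oracle can then recognize which samples and answers were used to form it. This lets it answer accurately without revealing more than the next polynomial iterate.

**Theorem 2.** *Let $m,\Gamma\ge1$, $\delta>0$ and $d\ge\big(C\Lambda^2(M+L^2R^2/\delta^2)\big)^{30}$. For every scheme, there are a distribution satisfying Assumption 1 with $\sigma=0$ and a fixed map $\tilde g$ with $\sup_w\|\tilde g(w)-\nabla F(w)\|\le\delta$ such that the following holds. Given $m$ forwarded samples and $\Gamma$ queries to $\tilde g$, with probability at least $0.9$,*
$$F(\hat w)-F^*\ge\frac{LR^2}{192(\Gamma+1)(\Gamma+1+m)}. \tag{3}$$
*For every $\varsigma>0$, the same bound holds with probability at least $0.85$ for some variance-bounded feedback, with $\delta=\varsigma/\sqrt{20\Gamma}$ in the condition on $d$.*

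*Proof:* See Appendix E.

Error $\epsilon$ therefore requires $\Gamma(\Gamma+m)=\Omega(\kappa)$. Up to logarithms, this is the trade-off obtained from exact gradients with no reuse at all [7], [2, Table 2]. For $c_f\le c_s$, it gives
$$c_s\Gamma+c_fm\ge\tfrac12\big(c_s\Gamma+c_f(\Gamma+m)\big)=\Omega(\sqrt{c_sc_f\kappa}),$$
in contrast to the cube root in (2).

Strong convexity does not remove the obstacle. Add $\frac\mu2\|w\|^2$ to every loss and $\mu w$ to the feedback. This raises the minimum by at most $\mu R^2/2$, so error below $\mu R^2/2$ requires $\Gamma(\Gamma+m)=\Omega(L/\mu)$. For inexact gradients, this confirms the loss of preconditioning in high dimension suggested in [5].

## 6 Conclusion

Forwarded samples can serve throughout training on streaming data, provided each mini-batch is evaluated twice. The resulting trade-off is optimal up to a subpolynomial factor. No such guarantee follows from unbiasedness and bounded variance alone.

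Two questions remain open. The first is whether $\Xi$ can be made polylogarithmic. The second concerns true mini-batches evaluated at only one point, which Theorem 2 does not cover because its oracle is specially constructed. Our results are worst-case statements, and we have not optimized their constants or the exponent of the dimension.

## Appendix A: Proof of Lemma 1

Let $D(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$ and $N_B=\nabla f_B-\nabla F$. Convexity and smoothness of each loss give
$$\mathbb E\|\nabla f(x)-\nabla f(x')\|^2\le2L\,D(x,x'). \tag{4}$$
Hence
$$\mathsf d(x,w(q))^2\le2\big(\Phi_q(x)-\min\Phi_q\big). \tag{5}$$
Averaging (4) over both orders of its arguments gives
$$\mathsf d(w(q),w(q'))^2\le\langle q-q',w(q)-w(q')\rangle\le\|q-q'\|^2/\lambda. \tag{6}$$
For points independent of $B$,
$$|N_B(w)-N_B(w')|_2\le\sqrt{L/n}\;\big|\mathsf d((w,u),(w',u'))\big|_2,\qquad \sqrt{L/n}\le\theta\sqrt\lambda. \tag{7}$$

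**Depth zero.** The SGD estimate is unbiased for $\nabla\Phi_q(x)$. At $w(q)$ its second moment is at most $L\rho^2$. At $x$ it is therefore at most $4(L+\lambda)\Delta(x)+2L\rho^2$, where $\Delta=\Phi_q-\min\Phi_q$. One step gives
$$\mathbb E\|x^+-w(q)\|^2\le\|x-w(q)\|^2-h\Delta(x)+2h^2L\rho^2.$$
Summing and using convexity,
$$\mathbb E\Delta(\mathrm{Solve}_0)\le\rho^2\Big(\frac1{\lambda hk}+2hL\Big)\le\frac{\theta^2\rho^2}2.$$
By (5), all three claims hold for $j=0$.

We continue by induction. The second recursive call uses randomness independent of its input, so the induction hypothesis applies conditionally on that input.

**Claims (a) and (b).** In either recursion, the second call has linear term
$$q_1=q-N_B(w_1)+N_B(w). \tag{8}$$
By (7) and the induction hypothesis, $|q_1-q|_2\le\sqrt{L/n}\,(1+2\theta)\rho$. By (6), the initial distance $\rho_1=\mathsf d(w_1,w(q_1))$ of the second call satisfies
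$$|\rho_1|_2\le2\theta\rho+\theta(1+2\theta)\rho\le4\theta\rho. \tag{9}$$
The output is thus within $8\theta^2\rho+\theta(1+2\theta)\rho\le2\theta\rho$ of $w(q)$ in $|\cdot|_2$. This proves (a).

The ideal output is $w(q_1+\zeta')$, where $q_1-q$ and $\zeta'$ are both centered. Also $|q_1-q+\zeta'|_2\le\sqrt{L/n}\,(1+10\theta)\rho$, which proves (b).

**Stability of the ideal recursion.** Take two inputs with linear terms $q$ and $q'$. Let $s$ be the $\mathsf d$-distance between their anchor–start pairs, and let $s'=\|q-q'\|/\sqrt\lambda$. With shared mini-batches, we claim
$$|\mathsf d(\mathrm{Ideal}_j,\mathrm{Ideal}_j')|_2\le4\theta s+b_js',\qquad b_j=(1+6\theta)^j\le2. \tag{10}$$
For $j=0$, this is (6). For $j\ge1$, the outputs of the first calls are at distance $s_1\le4\theta s+b_{j-1}s'$. By (7) and (8), the new linear terms differ by at most $\sqrt\lambda\,(s'+\theta s+\theta s_1)$ in $|\cdot|_2$. The final distance is at most
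$$4\theta s_1+b_{j-1}(s'+\theta s+\theta s_1)\le(2\theta+24\theta^2)s+(1+6\theta)b_{j-1}s',$$
which proves (10).

**Claim (c).** Let $\epsilon_{j-1}=(10\theta)^j$. The real and ideal outputs of the first call are within $\epsilon_{j-1}\rho$. By (7) and (8), their new linear terms are within $\theta\sqrt\lambda\,\epsilon_{j-1}\rho$.

Compare the second calls in two stages. First replace Solve by Ideal on the real input, which costs at most $4\theta\epsilon_{j-1}\rho$ by (9). Then replace the real input by the ideal one, which costs at most $6\theta\epsilon_{j-1}\rho$ by (10). The total is $10\theta\epsilon_{j-1}\rho$. ∎

## Appendix B: Proof of Theorem 1

**Resources and weights.** Each iteration uses $2^p$ slow steps. Since $L/\lambda\le m/\Xi$, we have $2^pk\le(\Xi/3)(1+m/\Xi)\le m$. Moreover,
$$L+\lambda\le m\lambda,\qquad \frac L{\lambda n}\le\frac1{\Xi T}\le\theta^2,\qquad \frac{\sigma^2}n\le\frac{\lambda^2R^2}{T^3}. \tag{11}$$
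The sequence $\lambda A_t$ starts in $[1/m,1]$ and doubles until it reaches 1. Afterwards its square root grows by between $1/3$ and $1/2$ per step. The assumption $\Gamma\ge\Xi$ implies $T\ge2\log_2m+2$. Consequently,
$$T^2/36\le\lambda A_T\le4T^2,\qquad A_{t+1}/(2T)\le a_t\le A_t. \tag{12}$$

**The ideal run.** First run Algorithm 2 with Ideal in place of Solve, and call its output $\bar w$. This run is independent of the forwarded samples.

Fix $t$, condition on the past, and write $A=A_t$, $a=a_t$ and $A'=A_{t+1}$. The solver's linear term is $q=\lambda y_t-N_B(w_t)$. By Lemma 1(b), its output is $x=w(\lambda y_t-\zeta)$ with $\mathbb E\zeta=0$. Therefore
$$g:=\lambda(y_t-x)=\nabla F(x)+\zeta .$$
Set
$$U=D(w_t,x)+D(w^*,x)+\|g\|^2/\lambda,\qquad \rho=\mathsf d((w_t,y_t),w(q)).$$
By (4), $\mathsf d((w_t,y_t),x)^2\le2U$. Lemma 1(a) gives $(1-2\theta)|\rho|_2\le(2\,\mathbb EU)^{1/2}$, and hence
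$$\mathbb E\rho^2\le4\,\mathbb EU. \tag{13}$$
Comparing $\nabla f(w_t)$ with $\nabla f(x)$ and $\nabla f(w^*)$ through (4) gives $\mathbb E\|N_B(w_t)\|^2\le(3\sigma^2+6L\,\mathbb EU)/n$. The remaining part of $\zeta$ is centered given this mini-batch. Lemma 1(b) and (13) thus yield
$$\mathbb E\|\zeta\|^2\le(3\sigma^2+22L\,\mathbb EU)/n. \tag{14}$$

Let $V_t=A_t(F(w_t)-F^*)+\frac12\|v_t-w^*\|^2$. Note that
$$A(w_t-x)+a(w^*-x)=A'g/\lambda+a(w^*-v_t).$$
Without rounding, the change in $V_t$ therefore equals
$$-\frac{A'}\lambda\langle g-\zeta,g\rangle+\frac{a^2}2\|g\|^2-a\langle\zeta,v_t-w^*\rangle-A\,D(w_t,x)-a\,D(w^*,x).$$
Use $a^2\le A'/\lambda$, $\langle\zeta,g\rangle\le\|\zeta\|^2+\|g\|^2/4$, and (12). The expected change is then at most
$$\frac{A'}{\lambda}\mathbb E\|\zeta\|^2-\frac{A'}{8T}\mathbb EU.$$

Given $x$, the rounding error is centered and has norm at most $\gamma$. It adds at most $A'(L+\lambda)\gamma^2/2$ to the expectation. Combining this with (11) and (14),
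$$\mathbb EV_{t+1}\le\mathbb EV_t-\frac{A_{t+1}}{16T}\mathbb EU+\frac{4A_{t+1}\lambda R^2}{T^2}. \tag{15}$$
Since $V_0\le R^2$, summing (15) gives $\mathbb EF(\bar w)-F^*\le40\lambda R^2/T^2$. Substituting $\lambda$ and $T\ge\Gamma/2^{p+1}$ proves (1).

**Coupling.** Summing (15) also gives $\mathbb EU\le CTR^2/A_0$ in every iteration. By (11) and (13), $\mathbb E\rho^2\le CTm\lambda R^2$.

For each $t$, run Solve on the input of the *ideal* run, with the same mini-batches. This input is independent of the forwarded samples. By Lemma 1(c), the output $x'$ satisfies
$$\mathbb E\|x'-x\|\le C\,2^{-(p+1)^2}\sqrt{Tm}\,R .$$
A uniformly shifted grid rounds $x$ and $x'$ differently with probability at most $\sqrt d\,\|x-x'\|_1/\gamma\le d\|x-x'\|/\gamma$. The probability that this happens for some $t$ is at most $CdmT^3\,2^{-p^2}$, which is below $1/20$ when $C_1$ is large. Otherwise the real and ideal runs coincide, by induction on $t$. Markov's inequality gives the last claim. ∎

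*Query norms.* By Lemma 1(a) and (9), every recursive call moves at most $C\sqrt{Tm}\,R$ from its starting point in $|\cdot|_2$. By (15), $|v_t|_2\le CR$. Chebyshev's inequality then gives the polynomial bound on query norms stated in Section 3.2.

## Appendix C: Proof of Proposition 1

It suffices to treat each term of $\mathcal R$ separately.

**First term.** We use a randomly rotated chain, as in [19]. Let $Q=2\Gamma$ and $J=2Q+1$, and let $u_1,\dots,u_J$ be uniformly random orthonormal vectors. Put $x_i=\langle u_i,w\rangle$, $x_0=R/\sqrt J$, $x_{J+1}=0$ and $\alpha=x_0/(4(J+1))$. The function
$$\phi(w)=\frac L8\sum_{i=0}^J(x_i-x_{i+1}-\alpha)_+^2$$
is convex and $L$-smooth. Its minimum $\phi^*=9Lx_0^2/(128(J+1))$ is attained within radius $R$.

If $|x_i|\le\alpha/2$ for all $i\ge j$, the gradient depends only on $w$ and $u_1,\dots,u_j$. By induction and concentration on the sphere, the output after $Q$ gradient queries has $|x_{Q+1}|\le\alpha/2$ with probability at least $0.9$. Jensen's inequality on the first $Q+1$ terms then gives $\phi\ge2\phi^*$.

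Let the loss be $\phi$ with probability $1/(10m)$ and zero otherwise. With probability at least $0.9$, all forwarded losses are zero. The paired feedback can be simulated with $Q$ gradients of $\phi$. The error is thus $\Omega(LR^2/(m\Gamma^2))$ with probability at least $0.8$.

**Remaining terms.** The scheme sees at most $2n\Gamma$ samples. Let $x$ be the first coordinate of $w$, and let $s=\pm1$ be unknown.

For the second term, use the loss $\frac L2(x-sR)^2$ with probability $1/(20n\Gamma)$ and zero otherwise. For the third, use $\frac\mu2x^2-(s\mu R+\sigma Z)x$, where $Z$ is standard Gaussian and $\mu=\min\{L,\sigma/(10R\sqrt{n\Gamma})\}$.

In both cases, the laws of all samples under $s=1$ and $s=-1$ are within $1/3$ in total variation. An output with $sx\le0$ has error at least $LR^2/(40n\Gamma)$ in the first case and $\mu R^2/2$ in the second. ∎

## Appendix D: Proof of Lemma 2

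Since $M-m\ge\max\{2a_i,4Nm\}$, a uniform set of size $a_i$ misses $S$ with probability
$$r_i=\prod_{j=0}^{|S|-1}\Big(1-\frac{a_i}{M-j}\Big)\ge e^{-a_i/(2N)}.$$
Lagrange interpolation gives $1=\sum_i\ell_iP(a_i/M)$, where $\ell_i=\prod_{j\ne i}a_j/(a_j-a_i)$. Wallis's product gives $|\ell_1|\le4/\pi$. From $a_j-a_i=4(j-i)(j+i-1)$, we obtain
$$|\ell_i|=\frac{|\ell_1|}{2i-1}\prod_{j=1}^{i-1}\frac{N-j}{N+j}\le\frac4{\pi\sqrt{a_i}}\,e^{-(a_i-1)/(4N)}.$$
As $\sum_i1/a_i\le\pi^2/8$, it follows that $\sum_i\ell_i^2/r_i\le2e^{1/(2N)}<3$. By Cauchy–Schwarz, $\sum_ir_iP(a_i/M)^2\ge1/3$. The integral in the lemma equals $R^2/(2M)$ times this sum. ∎

## Appendix E: Proof of Theorem 2

Rescale so that $L=1$ and queries have norm at most 1. Then $R=1/\Lambda$, and $\delta$ now denotes the rescaled accuracy. Set
$$\eta=\min\{\delta^2,R^2/M\}/C_0,\qquad\tau=\eta^6,\qquad s_\ell=\eta(1+\eta)^\ell\ge\eta^2(1+\ell).$$
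The constant $C_0$ is chosen last, and the constants in the estimates below do not depend on it. The hypothesis on $d$ gives $d\ge\eta^{-30}$.

### E.1 The Instance

**Programs.** A *program* has at most $N$ lines. Line $j$ specifies a set $T_j\subseteq[M]$ and coefficients $c_{ji}\in\tau\mathbb Z\cap[-3/\tau,3/\tau]$ for $i<j$. It generates the following elements of $\mathcal H$:
$$e_j=\chi_{T_j}\Big(\sum_{i<j}c_{ji}h_i-1\Big),\qquad h_j=He_j .$$
There are at most $\exp(\eta^{-3})$ programs. A program is *admissible* if $\|e_j\|\le3$ for all $j$. Let $\mathcal E$ be the set of all $e_j$ generated by admissible programs.

**Atoms and test functions.** For $\ell\ge0$, define
$$\mathcal A_z^\ell=\Big\{\xi_ze\prod_{i=1}^\ell(1-\chi_{T_i}):\ e\in\mathcal E,\ T_i\subseteq[M]\Big\}.$$
Let $\mathcal B^\ell$ contain all $\chi_Ta$ with $a\in\mathcal A_z^\ell$, $z\in[M]$ and $T\subseteq[M]$. To $\mathcal B^0$, add the constant function $1$ and every $e/\|e\|$ with $e\ne0$ generated by any program. All these functions have norm at most 3. Level $\ell$ has at most $\exp(2\eta^{-3}(1+\ell))$ members, counted with their indices.

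**Gaussian maps.** Let $\Psi,\Psi_1,\dots,\Psi_M:\mathcal H\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries in an orthonormal basis. For each $h\in H\mathcal E$, draw an independent $t_h\sim\mathcal N(0,I/d)$. Define
$$W_z=\Psi+\tau\Psi_z,\qquad \widehat W_Ta=\sum_{z\in T}W_z\big(\xi_z\,\chi_{T\cap[z-1]}\,a\big).$$
The indicators in this sum have disjoint supports and add up to $1-\chi_T$.

**Losses.** Define the closed convex sets
$$\mathcal C_z=\{w:\ |\langle W_za,w\rangle-\langle a,1\rangle|\le s_\ell\ \text{ for all }\ell\text{ and }a\in\mathcal A_z^\ell\},$$
$$\widehat{\mathcal C}_{z,T}=\{w:\ |\langle\widehat W_Ta,w\rangle-\langle(1-\chi_T)a,1\rangle|\le s_{\ell+2}\ \text{ for all }\ell\text{ and }a\in\mathcal A_z^\ell\}.$$
If one of them is empty, replace it by $\mathbb R^d$.

The loss of type $z$ is $f_z=\frac12\operatorname{dist}(\cdot,\mathcal C_z)^2$, which is convex and 1-smooth. It is determined by $z$ and the restriction of $W_z$ to $\xi_z\mathcal H$. Let $u_{z,T}(w)$ be $w$ minus its projection onto $\widehat{\mathcal C}_{z,T}$.

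**Oracle.** Given $w$, let $T$ be the set of types $z$ such that
$$|\langle\Psi_z(\xi_zb),w\rangle|>\tau^2(1+\ell)\quad\text{for some }\ell\text{ and }b\in\mathcal B^\ell.$$
Let $c_h$ be the multiple of $\tau$ nearest to $\langle t_h,w\rangle/\tau$, and set $e=\chi_T(\sum_hc_hh-1)$. The oracle $\tilde g$ returns
$$\frac1M\sum_zu_{z,T}(w)+\Psi(He)+\tau t_{He} \tag{16}$$
if $e\in\mathcal E$ and this vector is within $\delta$ of $\nabla F(w)$. Otherwise it returns $\nabla F(w)$. It is $\delta$-accurate by definition.

### E.2 Splitting the Gradient

With probability at least $0.95$, the following bounds hold for all $a\in\mathcal A_z^\ell$, $b\in\mathcal B^\ell$, $b'\in\mathcal B^{\ell'}$, and all $z$, $T$ and $h$:
$$|\langle\Psi b,\Psi b'\rangle-\langle b,b'\rangle|\le\tau(1+\ell)(1+\ell'),\qquad\|t_h\|\le2, \tag{17}$$
$$\|W_za-\Psi a\|+\|\widehat W_Ta-\Psi((1-\chi_T)a)\|\le C\tau(1+\ell). \tag{18}$$
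Indeed, by chi-square concentration each bound fails with probability at most $4\exp(-cd\tau^2(1+\ell)(1+\ell'))$, taking absent levels to be zero. Since $d\tau^2\ge\eta^{-18}$, a union bound applies.

On this event, $w^\circ=\Psi1$ has norm at most $R$, because $\|1\|^2\le\pi^2R^2/16$. It satisfies every constraint of $\mathcal C_z$ and $\widehat{\mathcal C}_{z,T}$ with residual at most $s_\ell/2$. Thus $F^*=0$, and Assumption 1 holds with $\sigma=0$.

**Lemma 3.** *Suppose (17) and (18) hold. Let $\|w\|\le1$, and let $e\in\mathcal E$ satisfy $\chi_Te=e$. Suppose that*
$$|\langle\Psi b,w\rangle-\langle b,e+1\rangle|\le\eta^3(1+\ell)\quad\text{for all }\ell\text{ and }b\in\mathcal B^\ell\text{ with }\chi_Tb=b. \tag{19}$$
*Then, for every $z$,*
$$\|\nabla f_z(w)-u_{z,T}(w)-\Psi(\xi_ze)\|^2\le C\eta,\qquad 2f_z(w)\ge\|\xi_ze\|^2-C\eta .$$

*Proof.* Write $\chi=\chi_T$, $u=u_{z,T}(w)$, $x=w-u$, $a_0=\xi_ze$, $v=u+\Psi a_0$ and $g=\nabla f_z(w)$. Both convex sets contain $w^\circ$, so all these vectors have norm $O(1)$.

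*Step 1: near-orthogonality.* Let $a\in\mathcal A_z^\ell$. By (17) and (18),
$$|\langle\widehat W_Ta',\Psi(\chi a)\rangle|\le C\tau(1+\ell)(1+\ell')\quad\text{for }a'\in\mathcal A_z^{\ell'}.$$
Hence both points $w^\circ\pm\Psi(\chi a)/(\eta^3(1+\ell))$ lie in $\widehat{\mathcal C}_{z,T}$. Every $y$ in that set satisfies $\langle u,y-x\rangle\le0$. Therefore
$$|\langle u,\Psi(\chi a)\rangle|\le C\eta^3(1+\ell). \tag{20}$$
Taking $a=a_0$ gives $\|v\|^2=\|u\|^2+\|a_0\|^2+O(\eta^3)$.

*Step 2: $w-v$ is nearly feasible.* For $a\in\mathcal A_z^\ell$, bounds (17) and (18) give
$$\begin{aligned}\langle W_za,w-v\rangle-\langle a,1\rangle={}&\big[\langle\widehat W_Ta,x\rangle-\langle(1-\chi)a,1\rangle\big]\\&+\big[\langle\Psi(\chi a),w\rangle-\langle\chi a,a_0+1\rangle\big]\\&-\langle\Psi(\chi a),u\rangle+O(\tau(1+\ell)).\end{aligned}$$
The first bracket is at most $s_{\ell+2}$ in absolute value. Since $\xi_za=a$, we have $\langle\chi a,a_0\rangle=\langle\chi a,e\rangle$, so (19) bounds the second bracket. With (20), the whole expression is at most $(1+C'\eta)s_\ell$ in absolute value.

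It follows that $(1-2C'\eta)(w-v)+2C'\eta\,w^\circ\in\mathcal C_z$. As $\|g\|=\operatorname{dist}(w,\mathcal C_z)$,
$$\|g\|^2\le\|v\|^2+C\eta. \tag{21}$$

*Step 3: $g$ is aligned with $v$.* Let $y=w-g$, the projection of $w$ onto $\mathcal C_z$. If $a\in\mathcal A_z^\ell$, then $(1-\chi)a\in\mathcal A_z^{\ell+1}$. By (18), the residual of $y$ in the constraint of $\widehat{\mathcal C}_{z,T}$ indexed by $a$ is at most $s_{\ell+1}+C\tau(1+\ell)\le s_{\ell+2}$. Thus $y\in\widehat{\mathcal C}_{z,T}$, which gives $\langle u,g\rangle\ge\|u\|^2$.

By (19) and the constraint of $\mathcal C_z$ indexed by $a_0$,
$$\langle\Psi a_0,g\rangle\ge\langle a_0,e+1\rangle-\langle a_0,1\rangle-C\eta=\|a_0\|^2-C\eta .$$
Adding these bounds yields $\langle v,g\rangle\ge\|v\|^2-C\eta$. Together with (21), this gives $\|g-v\|^2\le C\eta$. Finally,
$$2f_z(w)=\|g\|^2\ge2\langle v,g\rangle-\|v\|^2\ge\|a_0\|^2-C\eta.\qquad∎$$

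### E.3 Tracking an Arbitrary Scheme

Fix the scheme's random seed and the types of its forwarded samples. Let $S$ be the set of these types.

**Simulated runs.** Consider an admissible program with at most $\Gamma$ lines and all $T_j\subseteq S$. In its *simulated run*, the $j$th query is answered by (16) with $(T,e)=(T_j,e_j)$. Let $w$ be the next query, or the output if $\Gamma$ queries have been made. Let $\mathcal J$ be the set of the program's elements $h_j$. Then $w$ is a function of
$$\big(W_z|_{\xi_z\mathcal H}\big)_{z\in S}\qquad\text{and}\qquad(\Psi h+\tau t_h)_{h\in\mathcal J}. \tag{22}$$

The following Gaussian vectors are independent of (22):

- $\Psi_z(\xi_zb)$ for $z\notin S$;
- $t_h$ for $h\notin\mathcal J$;
- $Z(b)=\tau\Psi b-\sum_{z\in S}\Psi_z(\xi_zb)-\sum_{h\in\mathcal J}\langle b,h\rangle t_h$.

For the last of these, the cross-covariances vanish. The covariance with $W_z(\xi_za)$ is $\tau(\langle b,\xi_za\rangle-\langle\xi_zb,\xi_za\rangle)I/d=0$. The covariance with $\Psi h+\tau t_h$ is $\tau(\langle b,h\rangle-\langle b,h\rangle)I/d=0$.

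For $b\in\mathcal B^\ell$, each listed vector has covariance at most $\eta^{-2}I/d$. Assign level zero to $t_h$. The inner product of a listed vector with $w$ exceeds $\tau^2(1+\ell)/3$ in absolute value with probability at most $2\exp(-\eta^{-4}(1+\ell)^2/18)$. By a union bound over programs and vectors, none of these events occurs with probability at least $0.95$. Assume this, together with (17) and (18).

**The real run is a simulated run.** We use induction on the number of queries. Suppose the claim holds so far, and let the oracle decode the next query $w$ into $T$, $(c_h)$ and $e$.

The first two families above give $T\subseteq S$ and $c_h=0$ for $h\notin\mathcal J$. By (17), $|c_h|\le3/\tau$. Hence $e$ is generated by adding one line to the program.

Let $b\in\mathcal B^\ell$ satisfy $\chi_Tb=b$. For $z\in T$, we have $\xi_zb=0$. For $z\notin T$, the definition of $T$ gives $|\langle\Psi_z(\xi_zb),w\rangle|\le\tau^2(1+\ell)$. Dividing the bound on $\langle Z(b),w\rangle$ by $\tau$ therefore gives
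$$\Big|\langle\Psi b,w\rangle-\Big\langle b,\sum_hc_hh\Big\rangle\Big|\le C(m+\Gamma)\tau(1+\ell)\le\eta^3(1+\ell).$$
This is (19).

If $e\neq0$, taking $b=e/\|e\|$ gives $\|e\|\le\|\Psi b\|+\|1\|+\eta^3\le3$. The extended program is thus admissible. Averaging Lemma 3 over $z$ shows that (16) is within $C\sqrt\eta\le\delta$ of $\nabla F(w)$. So the oracle returns (16), which completes the induction.

**The output.** The same argument applies to $\hat w$, using line $N$. On coordinates disjoint from $S$, every $\chi_{T_j}$ equals 1. There, $h_j$ is a polynomial in $H$ of degree at most $j$ with no constant term. The element $e$ decoded from $\hat w$ therefore equals $-P(H)$ on those coordinates, with $\deg P\le\Gamma$ and $P(0)=1$. Lemmas 3 and 2 give
$$F(\hat w)\ge\frac12\int He^2\,d\nu-C\eta\ge\frac{R^2}{12M}-C\eta\ge\frac{R^2}{24M}.$$
This is (3). With probability at least $0.9$, the instance is valid and (3) holds. By averaging, some fixed valid instance has this property.

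**Unbiased feedback.** Let $\pi_0=1/(20\Gamma)$. Return $\tilde g(w)$ with probability $1-\pi_0$, and return $\tilde g(w)+(\nabla F(w)-\tilde g(w))/\pi_0$ otherwise. This feedback is unbiased, with variance at most $\delta^2/\pi_0=\varsigma^2$. It agrees with $\tilde g$ on all $\Gamma$ queries with probability at least $0.95$, so (3) holds with probability at least $0.85$. ∎
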